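\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\mult}{mult}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CPIR}{\mathsf{C}_{\mathrm{PIR}}}
\newcommand{\CPPC}{\mathsf{C}_{\mathrm{PPC}}}
\newcommand{\cmp}{^{\mathsf{c}}}

\begin{document}

\title{On the Capacity of Private Polynomial Computation over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear function or a monomial of $f$ messages, replicated on $n$ noncolluding databases, can be computed privately at the capacity of private information retrieval (PIR), at least in the limit of a large field. We show that polynomials behave differently. Let the candidates be all polynomials of degree at most $g$ over $\GF_q$, and let $(n-1)(f-1)\ge4$. As $q\to\infty$, the capacity lies between $1-1/n$ and $1-1/n+O(1/g)$. Hence the elementary scheme that ignores all dependencies among the candidates is optimal in the limit of large degree. For each fixed $g\ge2$ and all large enough $f$, the large-field capacity is strictly below the PIR capacity. The converse covers nonlinear schemes and all message lengths. For $n\ge5$ and every large enough characteristic, it also gives a fixed set of polynomials that has the same limiting joint entropies as a set of linear functions, but a smaller large-field capacity. The main tool is an entropy inequality of Kakeya type.
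\end{abstract}

\section{Introduction}
Private computation (PC) \cite{SJPC,MM} asks how a user can evaluate one of several public functions on $f$ messages, stored on each of $n$ noncolluding databases, so that no single database learns which function was chosen. If the functions are the messages themselves, this is private information retrieval (PIR), with capacity \cite{SJPIR}
\[
\CPIR(n,f)=\frac{1-1/n}{1-n^{-f}}.
\]
An elementary scheme has rate $1-1/n$ for any number of uniformly distributed functions. When there are many functions, any substantial gain over $1-1/n$ must come from the dependencies among them. The basic question is which dependencies can be exploited.

Linear dependencies can be exploited completely: linear functions of rank $\rho$ have capacity $\CPIR(n,\rho)$ \cite{SJPC}. Yakimenka, Lin, and Rosnes \cite{YLR} obtained the same limit for monomials over large fields, under a condition on the characteristic. They used discrete logarithms and the fact that monomials have asymptotically the same joint entropies as linear functions. This suggests that polynomials might likewise cost only as much as the number of algebraically independent ones among them. Schemes for private polynomial computation (PPC) appear in \cite{Karpuk,RK,OLRKpoly}. For replicated databases and degree at most $g$, one can regard the $M=\binom{f+g}{g}-1$ nonconstant monomials as messages and approach $\CPIR(n,M)$. The general converse of \cite{CWJ,OLRKnon} depends only on joint entropies and tends to $\CPIR(n,f)$. Designing a scheme that meets this converse was posed as an open question in \cite[Sec.~IV]{OLRKnon}.

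We show that for polynomials the suggestion is false, and that in the limit of large degree the dependencies are of no use at all. If $(n-1)(f-1)\ge4$, the large-field PPC capacity is $1-1/n+O(1/g)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:limit}). It is strictly below $\CPIR(n,f)$ already for quadratics when $f$ is large (Corollary~\ref{cor:strict}). For $n\ge5$ and a large fixed characteristic, a gap also occurs for a candidate set that does not change with the field, which is the regime of \cite{YLR}. Thus the limiting entropies do not determine the large-field capacity (Corollary~\ref{cor:fixed}). We do not find the exact capacity at a fixed degree, and the condition on $(n,f)$ excludes five pairs with $n,f\ge2$.

A scheme can beat $1-1/n$ only if an individual answer carries information about a typical candidate. By a Kakeya-type inequality, such information forces approximately linear constraints on the vectors of all the monomials at once. By the Weil bound, these constraints must be paid for separately, except on subpackets about which the answer reveals a great deal. We then show that those subpackets hardly depend on the requested function and cost at least as much as they save.

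\section{Preliminaries}

\subsection{General Definitions and Notation}
We put $[a]=\{1,\dots,a\}$. For $T\subseteq[\lambda]$, the complement is $T\cmp$, the restriction of a vector $\vec x$ is $\vec x_T$, and $\gamma(T)=\sum_{l\in T}\gamma_l$ for a real vector $\gamma$. The field $\GF_q$ has characteristic $p$, and $\KK$ is a subfield, possibly $\GF_q$ itself. Entropies are in $q$-ary units unless stated otherwise, and $\log$ has base $2$. By \emph{Gibbs' inequality} we mean $\HH(U\mid V)\le\EE[-\log_qP'(U\mid V)]$, valid for any conditional distribution $P'$.

For a nonzero polynomial $\Phi$, the \emph{multiplicity} $\mult_x\Phi$ is the lowest degree of a term of $\Phi(x+\cdot)$. The terms of that degree make up the \emph{tangent form} of $\Phi$ at $x$. We use four known facts.
\begin{enumerate}
\item[F1)] If $\mathcal S\subseteq\KK^N$ and $|\mathcal S|<d^N$, then for large $m$ some nonzero polynomial of degree at most $dm$ has multiplicity at least $m$ on $\mathcal S$ \cite[Prop.~10]{DKSS}.
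\item[F2)] For $\Phi\ne0$, we have $\sum_{x\in\KK^N}\mult_x\Phi\le|\KK|^{N-1}\deg\Phi$ \cite[Lem.~8]{DKSS}.
\item[F3)] Let $(G^B,W^B)$ be $B$ independent copies of a finitely supported pair $(G,W)$, with $G$ in a $\KK$-vector space. Let $\pi$ be an independent uniform linear map to $\KK^{\lceil Bh\rceil}$, where $h$ is less than the $|\KK|$-ary entropy of $G$ given $W$. As $B\to\infty$, $\pi G^B$ becomes uniform and independent of $(\pi,W^B)$ in total variation. This is the leftover hash lemma \cite{HILL} applied to typical sequences.
\item[F4)] If $\psi$ is a nontrivial additive character of $\GF_q$ and $\phi\in\GF_q[x]$ has degree $d$ with $p\nmid d$, then $|\sum_x\psi(\phi(x))|\le(d-1)\sqrt q$. This is the Weil bound \cite[Thm.~5.38]{LN}.
\end{enumerate}

\begin{define}
Let $C\ge1$ and $\kappa>0$. A map $u:\GF_q^r\to\GF_q^k$ is \emph{$(C,\kappa)$-biased} if $|\EE\chi(u(X))|\le Cq^{-\kappa}$ for uniform $X$ and every nontrivial additive character $\chi$ of $\GF_q^k$.
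\end{define}

\subsection{Private Computation}
We use the model of \cite{YLR}. Each of $n\ge2$ databases holds the same $f$ messages, each consisting of $\lambda$ subpackets. All subpackets are independent and uniform in $\GF_q$. Applying a candidate function $\varphi_v:\GF_q^f\to\GF_q$ at each of the $\lambda$ positions gives $\vec F_v\in\GF_q^\lambda$. The user has a uniform index $V$ and randomness $R$, independent of each other and of the messages. Database $j$ receives $Q_j=Q_j(V,R)$ and returns $A_j$, an arbitrary function of $Q_j$ and the messages. The requirements are
\begin{center}
\begin{tabular}{ll}
Privacy: & $\II(V;Q_j)=0$ for all $j$,\\
Recovery: & $\HH(\vec F_v\mid V=v,R,\vec A)\le\epsilon\lambda$ for all $v$,
\end{tabular}
\end{center}
where $\vec A=(A_1,\dots,A_n)$.

\begin{define}
The \emph{rate} of a scheme is $\min_v\HH(\vec F_v)/\Delta$, where $\Delta$ is the expected download in $q$-ary symbols. The \emph{capacity} is the supremum of the rates that can be reached for every $\epsilon>0$, with $\lambda$ unrestricted.
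\end{define}

Our lower bound uses $\epsilon=0$, so our bounds also hold under exact recovery. With prefix-free answers, $\Delta\ge\sum_j\HH(A_j\mid Q_j)$.\footnote{If answer lengths are observed for free, as in \cite{YLR}, the right side decreases by $O(\log(2+\Delta\log q)/\log q)$. This affects none of the results.}

We write $\CPPC(n,f,g,\KK,q)$ for the capacity when the candidates are all nonconstant polynomials of degree at most $g$ with coefficients in $\KK$. The usual PPC problem has $\KK=\GF_q$.

\section{Entropies of Sums of Independent Copies}
The first lemma bounds the entropy of a sum from above. Part (a) is a variant of an inequality of Green and Ruzsa \cite[Thm.~1.3]{GR}. Like theirs, it rests on tensor powers, random projections, and the polynomial method for Kakeya sets \cite{Dvir,DKSS}. Part (b) says that the directions of the lines through a typical point have a small sumset. Its proof is in the spirit of the tangent plane argument for joints \cite{GK}.

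\begin{lemma}\label{lem:kakeya}
For each $s\ge1$ there is $\varepsilon=\varepsilon(s,|\KK|)$, tending to $0$ as $|\KK|\to\infty$, with the following property. Let $(\vec U,\vec V)$ be any pair of random vectors in $\GF_q^\lambda$. Let $\tau$ be uniform on $\KK$ and independent of the pair, and put $\vec W=\vec U+\tau\vec V$.
\begin{enumerate}
\item[(a)] $\HH(\vec U+t\vec V)\le\HH(\vec W\mid\tau)+\varepsilon\lambda$ for every $t\in\KK$.
\item[(b)] If $\vec V_1,\dots,\vec V_s$ are conditionally independent copies of $\vec V$ given $(\tau,\vec W)$, then
\[
\HH(\vec V_1+\dots+\vec V_s\mid\tau,\vec W)\le\HH(\vec W\mid\tau)+\varepsilon\lambda.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Identify $\GF_q^\lambda$ with $\KK^N$ and use $|\KK|$-ary units, so that the permitted error is $\varepsilon N$. We may assume that $|\KK|$ is large. Put $\eta=1/\log|\KK|$ and define $\sigma$ by $|\KK|^{-\sigma/2}=\eta^2/2$. Both tend to $0$. Let $h_t=\HH(\vec U+t\vec V)$ and $\bar h=\HH(\vec W\mid\tau)$.

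\emph{Interpolation.} Suppose that $h_t<h$ for all $t$ in a nonempty set $\KK_0\subseteq\KK$. We will bound entropies of $\KK^N$-valued variables by $h+\sigma N$, so we may assume $h+\sigma N<N$. Take $B$ independent copies of all variables, with the same $\tau$, and let $B\to\infty$. For $t\in\KK_0$, the vector $\vec U^B+t\vec V^B$ has a typical set of size at most $|\KK|^{Bh}$. Call $(\vec u,\vec v)$ \emph{typical} if $\vec u+t\vec v$ lies in this set for every $t\in\KK_0$. Typical pairs have probability tending to $1$.

Let $\pi:\KK^{BN}\to\KK^{N'}$ be a uniform linear map, where $N'=\lceil B(h+\sigma N)\rceil\le BN$. A pair $(\vec u,\vec v)$ defines the line $\ell(t)=(t,\pi\vec u+t\pi\vec v)$ in $\KK^{1+N'}$. Let $\mathcal S$ consist of the points $\ell(t)$ with $\ell$ typical and $t\in\KK_0$. Since $N'+1\le2BN$,
\[
|\mathcal S|\le|\KK|^{N'+1-\sigma BN}\le(\eta^2|\KK|/2)^{N'+1}.
\]
By F1, for each $\pi$ there are $m\ge1$ and $\Phi\ne0$ with $\deg\Phi\le\eta^2|\KK|m$ and multiplicity at least $m$ on $\mathcal S$.

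Given a line $\ell$, write $\Phi(t,\vec w)$ in the coordinates $t$ and $\vec y=\vec w-\pi\vec u-t\pi\vec v$. Let $\mu_\ell$ be the least $\vec y$-degree of a term. Some monomial in $\vec y$ of that degree has a nonzero coefficient in $\KK[t]$, which has at most $\deg\Phi$ roots counted with multiplicity. Hence $\mult_{\ell(t)}\Phi\ge\mu_\ell$ for all $t$, and
\begin{equation}\label{eq:excess}
\sum_{t\in\KK}\bigl(\mult_{\ell(t)}\Phi-\mu_\ell\bigr)\le\eta^2|\KK|m.
\end{equation}

\emph{Part (a).} Take $h=\bar h+\eta N$ and $\KK_0=\{t:h_t<h\}$. Markov's inequality gives $|\KK_0|\ge\eta|\KK|/2$. Let $t_0\notin\KK_0$. Removing all factors $t-t_0$ from $\Phi$ does not change its multiplicities on $\mathcal S$, so we may assume $\Phi(t_0,\cdot)\ne0$. By \eqref{eq:excess}, typical lines have $\mu_\ell\ge(1-2\eta)m\ge m/2$. By F2, the points $\pi(\vec u+t_0\vec v)$ of typical pairs occupy at most a fraction $2\eta^2$ of $\KK^{N'}$. This holds for every $\pi$, so F3 gives $h_{t_0}\le h+\sigma N$.

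\emph{Part (b).} By (a), we can take $\KK_0=\KK$ and $h=\bar h+(2\eta+\sigma)N$. We may assume $p\nmid s$, since one more conditionally independent summand cannot lower the entropy.

For a form $F$ and a vector $z$, let $\deg_zF$ be the degree in the scalar $a$ of $F(y+az)$, where $y$ is a vector of indeterminates. Then
\begin{align}
\deg_{z+z'}F&\le\deg_zF+\deg_{z'}F,\label{eq:subadd}\\
\mult_zF&\ge\deg F-\deg_zF.\label{eq:multdir}
\end{align}
For \eqref{eq:subadd}, set $a'=a$ in $F(y+az+a'z')$. For \eqref{eq:multdir}, note that $F(y+az)$ is homogeneous in $(y,a)$ and set $a=1$.

For $x\in\mathcal S$, let $F_x$ be the tangent form of $\Phi$ at $x$, which has degree at least $m$. Put
\[
\mathcal G_x=\{z\in\KK^{N'}:\deg_{(s,z)}F_x\le m/2\},
\]
and put $\mathcal G_x=\emptyset$ for $x\notin\mathcal S$. The polynomial $F_x(s,\cdot)$ is nonzero because $p\nmid s$. By \eqref{eq:multdir}, its multiplicity on $\mathcal G_x$ is at least $\frac12\deg F_x$. By F2, $\mathcal G_x$ has density at most $2/|\KK|$.

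If the line $\ell$ of $(\vec u,\vec v)$ passes through $x$, every term of $F_x$ has $\vec y$-degree at least $\mu_\ell$. Thus
\begin{equation}\label{eq:dir}
\deg_{(1,\pi\vec v)}F_x\le\mult_x\Phi-\mu_\ell.
\end{equation}
Now let $x=(\tau,\pi\vec W^B)$. Each pair $(\vec W^B-\tau\vec V_i^B,\vec V_i^B)$ is distributed as $(\vec U^B,\vec V^B)$, is independent of $\tau$, and defines a line through $x$. By \eqref{eq:excess} and Markov's inequality, the right side of \eqref{eq:dir} exceeds $m/(2s)$ with probability at most $2s\eta^2$. By \eqref{eq:subadd}, we obtain $\pi\sum_i\vec V_i^B\in\mathcal G_x$ with probability at least $1-2s^2\eta^2-o(1)$ as $B\to\infty$.

If $\HH(\sum_i\vec V_i\mid\tau=t,\vec W)>h+\sigma N$, then by F3 this event has conditional probability at most $2/|\KK|+o(1)\le1/2$ given $\tau=t$. Such values of $t$ therefore form at most a fraction $4s^2\eta^2$ of $\KK$. The entropy in (b) is thus at most $h+(\sigma+4s^2\eta^2)N$.
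\end{IEEEproof}

The second lemma bounds the entropy of a sum from below. It uses the positivity argument familiar from Fourier restriction theory \cite{Tomas}.

\begin{lemma}\label{lem:fourier}
Let $T\subseteq[\lambda]$ and $\xi\ge0$. For $l\in T$, let $u_l:\GF_q^r\to\GF_q^k$ be $(C,\kappa)$-biased, and let $0\le\gamma_l\le c<\kappa$. Suppose that a random $\vec X\in(\GF_q^r)^T$ satisfies
\begin{equation}\label{eq:light}
\mathbb P\{\vec X_S=\vec x_S\}\le q^{\xi+\gamma(S)-r|S|}
\end{equation}
for all $S\subseteq T$ and all $\vec x_S$. Let $\vec Y_0,\dots,\vec Y_s$ be independent copies of $\vec Y=(u_l(X_l))_{l\in T}$. Then
\[
\HH(\vec Y_0+\dots+\vec Y_s)\ge k|T|-\gamma(T)-k\varrho^s\lambda-(s+1)\xi',
\]
where $\varrho=k/(k+\kappa-c)<1$ and $\xi'=\xi+\lambda\log_q(2C)$.
\end{lemma}
\begin{IEEEproof}
Put $N_s(S)=\sum_\chi|\EE\chi(\vec Y_S)|^{2s}$, where $\chi$ runs over the characters of $(\GF_q^k)^S$. The function
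\[
\Psi(\vec y)=\sum_\chi|\EE\chi(\vec Y_S)|^{2s}\chi(\vec y)
\]
is nonnegative, being a multiple of the distribution of the difference of two independent $s$-fold sums. Moreover, $N_{s+1}(S)=\EE\Psi(\vec Y_S-\vec Y'_S)$ for an independent copy $\vec Y'$. By \eqref{eq:light}, we may replace the $\vec X_S$ underlying $\vec Y_S$ by a uniform vector at the cost of a factor $q^{\xi+\gamma(S)}$. Expanding $\Psi$ and grouping the characters by their support $S'$ gives
\[
N_{s+1}(S)\le q^{\xi+\gamma(S)}\sum_{S'\subseteq S}(Cq^{-\kappa})^{|S'|}N_s(S').
\]
With $\phi_s=\max_{S\subseteq T}(\log_qN_s(S)-\kappa|S|)$, this implies
\begin{equation}\label{eq:rec}
\log_qN_{s+1}(S)\le\gamma(S)+\phi_s+\xi'.
\end{equation}
For a set $S$ attaining $\phi_{s+1}$, we have both $\phi_{s+1}\le k|S|$ and $\phi_{s+1}\le\phi_s+\xi'-(\kappa-c)|S|$. Hence $\phi_{s+1}\le\varrho(\phi_s+\xi')$, and so $\phi_s\le k\varrho^s\lambda+s\xi'$.

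The sum $\vec Y_0+\dots+\vec Y_s$ has collision probability $q^{-k|T|}N_{s+1}(T)$. Shannon entropy is at least collision entropy, so \eqref{eq:rec} with $S=T$ completes the proof.
\end{IEEEproof}

\section{Converse Bound}\label{sec:converse}
Fix $n,r,k,C$, and $\kappa$. In this section the data are independent uniform vectors $\vec Z\in\GF_q^\lambda$ and $\vec X\in(\GF_q^r)^\lambda$. Each position $l$ has a $(C,\kappa)$-biased map $u_l:\GF_q^r\to\GF_q^k$. The vector $\vec Y^a\in\GF_q^\lambda$ lists the $a$-th coordinates of the $u_l(X_l)$. The user draws $\theta$ uniformly from $\KK^k$ and wants
\begin{equation}\label{eq:family}
\vec W=\vec Z+\theta_1\vec Y^1+\dots+\theta_k\vec Y^k.
\end{equation}
Given $\theta$, the pair $(\vec W,\vec X)$ is uniform and equivalent to $(\vec Z,\vec X)$.

We consider any sequence of such problems and private schemes with $|\KK|\to\infty$ and $\HH(\vec W\mid\theta,R,\vec A)=o(\lambda)$. The values $q$ and $\lambda$ and the maps $u_l$ may vary freely along the sequence, and $o(\lambda)$ denotes $\lambda$ times a quantity tending to $0$. A \emph{random set} is a subset of $[\lambda]$ that may depend on all other variables.

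\subsection{Interference Levels of an Answer}
Let $(Q,A)$ be the query and answer of one database. Given $(\theta,Q,\vec W)$, the answer is a function of $\vec X$. For $T\subseteq[\lambda]$, define the random variable $e(T)$ so that $q^{-e(T)}$ is the fraction of the vectors agreeing with $\vec X$ on $T\cmp$ that give the same answer as $\vec X$. Then $e(T)\ge0=e(\emptyset)$, and $r|T|-e(T)$ is nondecreasing in $T$.

\begin{lemma}\label{lem:count}
Let $\Gamma$ be independent of $(\vec Z,\vec X)$ and determine $(\theta,Q)$. Let $J$ determine the random set $T$. Then
\begin{align*}
\HH(A\mid\Gamma,J,\vec W,\vec X_{T\cmp})&\le\EE e(T),\\
\HH(\vec X\mid\Gamma,J,\vec W,\vec X_{T\cmp},A)&\le\EE[r|T|-e(T)],
\end{align*}
and in each line the two sides differ by at most $\HH(J)$.
\end{lemma}
\begin{IEEEproof}
Both lines are cases of Gibbs' inequality. The right sides sum to $r\EE|T|$. The left sides sum to $\HH(\vec X\mid\Gamma,J,\vec W,\vec X_{T\cmp})$, which is at least $r\lambda-\HH(J)-r\EE|T\cmp|$.
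\end{IEEEproof}

Let $U\subseteq U'$ and $S\subseteq[\lambda]\setminus U'$ be random sets, and take $J=(U,U',S)$. Up to errors $O(\lambda/\log q)$, Lemma~\ref{lem:count} gives
\begin{align}
&\EE[e(U\cup S)-e(U)]\notag\\
&\quad=\II(A;\vec X_S\mid\Gamma,J,\vec W,\vec X_{(U\cup S)\cmp})\label{eq:incr}\\
&\quad=r\EE|S|-\HH(\vec X_S\mid\Gamma,J,\vec W,\vec X_{(U\cup S)\cmp},A).\notag
\end{align}
Up to the same errors, this increment therefore lies in $[0,r\EE|S|]$, and
\begin{equation}\label{eq:submod}
\EE[e(U\cup S)-e(U)]\ge\EE[e(U'\cup S)-e(U')].
\end{equation}

We now spread $e([\lambda])$ over the positions, imitating the decomposition of a polymatroid in \cite{Fujishige}. Let $L=\lceil\sqrt{\log q}\,\rceil$, $\delta=r/L$, and $T_0=\emptyset$. For $i\in[L]$, let $T_i$ be a largest minimizer of $e(T)-i\delta|T|$ among the sets $T\supseteq T_{i-1}$, with ties broken by a fixed rule. Then $T_L=[\lambda]$. Give each $l\in T_i\setminus T_{i-1}$ the \emph{level} $\gamma_l=i\delta$, and put
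\[
T(c)=\{l:\gamma_l\le c\}.
\]
The level vector has entropy $\HH(\gamma)\le\lambda\log_qL=o(\lambda)$.

\begin{lemma}\label{lem:levels}
We have $e(T(c))\le\gamma(T(c))$ for all $c\ge0$, and
\[
\EE\max_{T\subseteq[\lambda]}[\gamma(T)-e(T)]=o(\lambda).
\]
\end{lemma}
\begin{IEEEproof}
Minimality of $T_i$ gives $e(T_i)-e(T_{i-1})\le i\delta|T_i\setminus T_{i-1}|$. Summing over $i$ proves the first claim.

Let $T$ attain the maximum in the second claim. Apply \eqref{eq:submod} with $U=T\cap T_{i-1}$, $U'=T_{i-1}$, and $S=T\cap(T_i\setminus T_{i-1})$. By minimality of $T_{i-1}$, or by $e\ge0$ if $i=1$, the right side is at least $(i-1)\delta\EE|S|$. Summing over $i$ gives
\[
\EE e(T)\ge\EE\gamma(T)-\delta\lambda-O(L\lambda/\log q).\IEEEQEDhereeqn
\]
\end{IEEEproof}

\subsection{Consequences of Privacy}
By privacy, $Q$ is independent of $\theta$. Let $\theta'$ be uniform on $\KK^k$ and independent of everything else. Define $\vec W'$, $e'$, $\gamma'$, and $T'(c)$ from $\theta'$ and the same $(Q,\vec Z,\vec X)$. The next lemma shows that the levels hardly depend on the requested function.

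\begin{lemma}\label{lem:stable}
$\EE\sum_l|\gamma_l-\gamma'_l|=o(\lambda)$.
\end{lemma}
\begin{IEEEproof}
For each position and each possible level $y$, choose an independent uniform map from $\GF_q^r$ to a set of size $\lceil q^{r-y}\rceil$. Denote the collection of maps by $\Pi$. Let $D_l$ be the image of $X_l$ under the map for position $l$ and level $\gamma'_l$. Put $\Xi=(\theta',Q,\Pi,\gamma',\vec D,A)$.

Given $(\Xi,\vec W')$, list all $\vec x$ that produce the answer $A$ and, under the same maps, the images $\vec D$. The list contains $\vec X$. At most $q^{r|T|-e'(T)}$ vectors with answer $A$ differ from $\vec X$ exactly on $T$. Each has images $\vec D$ with probability at most $q^{\gamma'(T)-r|T|}$ over $\Pi$. The mean size of the list, given $(\theta',Q,\vec Z,\vec X)$, is thus at most $\sum_Tq^{\gamma'(T)-e'(T)}$. Jensen's inequality and Lemma~\ref{lem:levels} yield
\[
\HH(\vec X\mid\Xi,\vec W')=o(\lambda).
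\]

The vector $\theta$ is independent of $(\Xi,\vec Z,\vec X)$. Condition on $\Xi$ and replace the coordinates of $\theta'$ by those of $\theta$, one at a time. Then $k$ applications of Lemma~\ref{lem:kakeya}(a) give $\HH(\vec W'\mid\Xi)\le\HH(\vec W\mid\Xi,\theta)+o(\lambda)$. Both $(\vec W,\vec X)$ and $(\vec W',\vec X)$ are equivalent to $(\vec Z,\vec X)$, so
\[
\HH(\vec X\mid\Xi,\theta,\vec W)=o(\lambda).
\]

Let $T$ be any random set, and apply Lemma~\ref{lem:count} with $\Gamma=(\theta,\theta',Q,\Pi)$ and $J=(\gamma',T)$. Since $(\Gamma,J,\vec X_{T\cmp})$ determines $\vec D_{T\cmp}$,
\begin{align*}
\EE[r|T|-e(T)]&\le\HH(\vec D_T\mid J)+o(\lambda)\\
&\le\EE[r|T|-\gamma'(T)]+o(\lambda).
\end{align*}
Thus, uniformly over random sets $T$,
\begin{equation}\label{eq:transfer}
\EE e(T)\ge\EE\gamma'(T)-o(\lambda).
\end{equation}
With $T=T(c)$, Lemma~\ref{lem:levels} gives $\EE\gamma'(T(c))\le\EE\gamma(T(c))+o(\lambda)$. Integration over $c\in[0,r]$ leads to
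\[
\EE\sum_l(\gamma'_l-\gamma_l)(r-\gamma_l)\le o(\lambda).
\]
By symmetry, the same holds with $\gamma$ and $\gamma'$ exchanged. Adding the two gives $\EE\sum_l(\gamma_l-\gamma_l')^2=o(\lambda)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

The expectation in Lemma~\ref{lem:stable} equals $\int_0^\infty\EE|T(c)\triangle T'(c)|\,dc$. After passing to a subsequence, almost every $c>0$ therefore satisfies $\EE|T(c)\triangle T'(c)|=o(\lambda)$ for every database. We call such $c$ \emph{regular}. On positions of low level, an answer consists almost entirely of interference, in the following sense.

\begin{lemma}\label{lem:single}
Let $c<\kappa$ be regular and $\alpha=1+1/k$. Then
\[
\HH(A\mid Q,\theta',\gamma,\gamma',\vec Z_{T(c)\cmp},\vec X_{T(c)\cmp})\le\alpha\EE\gamma(T(c))+o(\lambda).
\]
\end{lemma}
\begin{IEEEproof}
Put $T=T'(c)$ and
\[
\Xi=(Q,\theta',\gamma',\vec Z_{T\cmp},\vec X_{T\cmp}),\qquad\Lambda=(\Xi,A,\theta,\vec W).
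\]
By regularity and Lemma~\ref{lem:stable}, it suffices to prove $\HH(A\mid\Xi)\le\alpha\EE\gamma'(T)+o(\lambda)$. The same two facts, with Lemma~\ref{lem:levels} and the bounds on the increments \eqref{eq:incr}, give
\begin{equation}\label{eq:tight}
\EE e(T)\le\EE\gamma'(T)+o(\lambda).
\end{equation}
Since $\theta$ is independent of $(\Xi,A,\vec Z,\vec X)$,
\begin{align}
\HH(A\mid\Xi)&=\HH(A\mid\Xi,\theta,\vec W)+\II(A;\vec W_T\mid\Xi,\theta)\notag\\
&\le\EE e(T)+\EE|T|-\HH(\vec W_T\mid\Xi,A,\theta).\label{eq:split}
\end{align}

Fix $s$. Let $\vec\Sigma$ be the sum of $s+1$ conditionally independent copies of $(\vec Y^1_T,\dots,\vec Y^k_T)$ given $\Lambda$. We bound $\HH(\vec\Sigma\mid\Lambda)$ in two ways.

For each $a\in[k]$, condition on $\Xi$, $A$, and all coordinates of $\theta$ except $\theta_a$. Apply Lemma~\ref{lem:kakeya}(b) with $\tau=\theta_a$ and $\vec V=\vec Y^a_T$. Summing over $a$ gives
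\begin{equation}\label{eq:upper}
\HH(\vec\Sigma\mid\Lambda)\le k\HH(\vec W_T\mid\Xi,A,\theta)+o(\lambda).
\end{equation}

To apply Lemma~\ref{lem:fourier}, define
\[
\xi^*=\max_{S\subseteq T}\bigl[r|S|-\gamma'(S)+\log_qP(\vec X_S\mid\Lambda)\bigr]\ge0,
\]
where $P(\cdot\mid\Lambda)$ is the conditional distribution. Let the random set $S$ attain the maximum. Lemma~\ref{lem:count}, applied to $T$ and to $T\setminus S$ with $J=(\gamma',S)$, gives
\begin{align*}
\HH(\vec X_S\mid\Lambda,S)&=\EE[r|S|-e(T)+e(T\setminus S)]+o(\lambda)\\
&\ge\EE[r|S|-\gamma'(S)]-o(\lambda),
\end{align*}
where we used \eqref{eq:transfer} and \eqref{eq:tight}. Gibbs' inequality now shows that $\EE\xi^*\le\zeta^3\lambda$ for some positive $\zeta\to0$.

By Markov's inequality, with probability at least $1-\zeta$ the value of $\Lambda$ is such that $\mathbb P\{\xi^*>\zeta\lambda\mid\Lambda\}\le\zeta$. Fix such a value, and condition $\vec X_T$ further on $\xi^*\le\zeta\lambda$. The resulting distribution satisfies \eqref{eq:light} with levels $\gamma'_l\le c$ and $\xi=\zeta\lambda+\log_q2$. All $s+1$ copies meet this further condition with probability $1-o(1)$. Concavity of entropy and Lemma~\ref{lem:fourier} therefore give
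\begin{equation}\label{eq:lower}
\HH(\vec\Sigma\mid\Lambda)\ge\EE[k|T|-\gamma'(T)]-k\varrho^s\lambda-o(\lambda).
\end{equation}

By \eqref{eq:upper} and \eqref{eq:lower}, the last two terms of \eqref{eq:split} contribute at most $\EE\gamma'(T)/k+\varrho^s\lambda+o(\lambda)$. Use \eqref{eq:tight} and recall that $s$ is arbitrary.
\end{IEEEproof}

\subsection{Combining the Databases}
\begin{thm}\label{thm:converse}
Put $\nu=n-1+n/k$, $c_0=\min(\kappa,2/\nu)$, and $\beta=c_0-\nu c_0^2/4$. As $|\KK|\to\infty$, every private scheme for \eqref{eq:family} with $\HH(\vec W\mid\theta,R,\vec A)=o(\lambda)$ satisfies
\[
\sum_{j=1}^n\HH(A_j\mid Q_j)\ge(1+\beta-o(1))\lambda,
\]
uniformly in $q$, $\lambda$, and the $(C,\kappa)$-biased maps $u_l$. If $\kappa\ge2/(n-1)$, then
\begin{equation}\label{eq:value}
1+\beta=1+\frac1\nu=\frac n{n-1}\Bigl(1-\frac1{(n-1)k+n}\Bigr).
\end{equation}
\end{thm}
\begin{IEEEproof}
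It suffices to prove the bound along a subsequence of an arbitrary sequence of schemes, so we may assume that almost every $c$ is regular. Let $e_j$, $\gamma_j$, $\gamma_j'$, and $T_j(c)$ belong to database $j$. Define $\bar e$ in the same way as $e$, using all queries and answers together. Lemma~\ref{lem:count} and \eqref{eq:incr} did not use privacy, so they hold for $\bar e$. Put
\[
\bar\gamma_l=\max_j\gamma_{j,l},\qquad\bar T(c)=\{l:\bar\gamma_l\le c\},
\]
and let $\Gamma=(\theta,\theta',R)$.

\emph{Step 1.} We show that, for every $c>0$,
\begin{equation}\label{eq:max}
\EE\bar e(\bar T(c))\ge\EE\bar\gamma(\bar T(c))-o(\lambda).
\end{equation}
Fix an integer $N$ and let $\eta=c/N$. Partition $\bar T(c)$ into layers $S_{ij}$, for $i\in[N]$ and $j\in[n]$. Position $l$ belongs to $S_{ij}$ if $(i-1)\eta<\bar\gamma_l\le i\eta$ and $j$ is the largest index with $\gamma_{j,l}>(i-1)\eta$.

Let $S=S_{ij}$, and let $U$ be the union of the lexicographically earlier layers. The set $U'=T_j((i-1)\eta)$ contains $U$ and is disjoint from $S$. By \eqref{eq:incr}, \eqref{eq:submod}, and Lemma~\ref{lem:levels}, in this order and up to errors $o(\lambda)$,
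\begin{align*}
\EE[\bar e(U\cup S)-\bar e(U)]&\ge\EE[e_j(U\cup S)-e_j(U)]\\
&\ge\EE[e_j(U'\cup S)-e_j(U')]\\
&\ge\EE\gamma_j(S)\ge\EE[\bar\gamma(S)-\eta|S|].
\end{align*}
Sum over the $nN$ layers. As $N$ is arbitrary, \eqref{eq:max} follows. The case $c=r$ and the recovery condition give
\begin{equation}\label{eq:download}
\sum_j\HH(A_j\mid Q_j)\ge\HH(\vec A\mid\Gamma)\ge\lambda+\EE\bar\gamma([\lambda])-o(\lambda).
\end{equation}

\emph{Step 2.} Let $c<\kappa$ be regular, $T=\bar T(c)$, and $J=(\gamma_j,\gamma'_j)_{j\in[n]}$. Put $\Xi=(\Gamma,J,\vec Z_{T\cmp},\vec X_{T\cmp})$. We have $\HH(\vec Z,\vec X\mid\Xi)\ge(r+1)\EE|T|-\HH(J)$, and hence $\HH(\vec W\mid\Xi)\ge\EE|T|-o(\lambda)$. Recovery, Lemma~\ref{lem:count}, and \eqref{eq:max} imply
\begin{align*}
\HH(\vec A\mid\Xi)&\ge\HH(\vec W\mid\Xi)+\HH(\vec A\mid\Xi,\vec W)-o(\lambda)\\
&\ge\EE[|T|+\bar\gamma(T)]-o(\lambda).
\end{align*}
On the other hand, $T\subseteq T_j(c)$, so Lemma~\ref{lem:single} bounds each $\HH(A_j\mid\Xi)$. Consequently,
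\begin{equation}\label{eq:threshold}
\EE\sum_l\Bigl[(1+\bar\gamma_l)1_{\bar\gamma_l\le c}-\alpha\sum_j\gamma_{j,l}1_{\gamma_{j,l}\le c}\Bigr]\le o(\lambda).
\end{equation}

\emph{Step 3.} Define
\[
\Omega(x)=\begin{cases}(\beta-x)/(1-\nu x),&0\le x<c_0/2,\\ \max(c_0-x,0),&x\ge c_0/2.\end{cases}
\]
This function is continuous. It is nonincreasing, because $1-\nu\beta=(1-\nu c_0/2)^2\ge0$. On $[0,c_0/2)$, the derivative of $x\Omega(x)$ has the sign of $\beta-2x+\nu x^2\ge0$. Thus $x\Omega(x)$ increases up to $x=c_0/2$, where it takes its maximum $c_0^2/4$. Checking the two ranges of $x$ separately gives
\begin{equation}\label{eq:weight}
\Omega(x)-\nu\max_{0\le y\le x}y\Omega(y)\ge\beta-x.
\end{equation}

Integrate \eqref{eq:threshold} against $-\Omega'(c)\,dc$ on $(0,c_0)$. The left side divided by $\lambda$ is bounded, so Fatou's lemma gives
\[
\EE\sum_l\Bigl[(1+\bar\gamma_l)\Omega(\bar\gamma_l)-\alpha\sum_j\gamma_{j,l}\Omega(\gamma_{j,l})\Bigr]\le o(\lambda).
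\]
One of the $\gamma_{j,l}$ equals $\bar\gamma_l$, none is larger, and $\alpha n-1=\nu$. The bracket is therefore at least the left side of \eqref{eq:weight} at $x=\bar\gamma_l$. Hence $\EE\bar\gamma([\lambda])\ge\beta\lambda-o(\lambda)$, and \eqref{eq:download} proves the bound. Finally, $\kappa\ge2/(n-1)$ implies $c_0=2/\nu$, which gives \eqref{eq:value}.
\end{IEEEproof}

\section{Private Polynomial Computation}

\subsection{Achievable Scheme}\label{sec:scheme}
The following scheme is standard; see \cite{SRR}, \cite[Thm.~2]{SJPC}, and \cite{Karpuk}. Let $\lambda=n-1$, and let $\vec X^{(l)}\in\GF_q^f$ be the data at position $l$. The user draws independent uniform polynomials $\psi_1,\dots,\psi_{n-1}$ of degree at most $g$ over $\KK$. Database $n$ receives this list and returns $\sum_l\psi_l(\vec X^{(l)})$. Database $j<n$ does the same for the list in which $\psi_j$ is replaced by $\psi_j+\varphi_V$.

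Every query is uniform, and $A_j-A_n=\varphi_V(\vec X^{(j)})$. By F2, a candidate takes each value with probability at most $g/q$. The rate is therefore at least $(1-1/n)(1-\log_qg)$.

\subsection{Capacity over Large Fields}
For $b\ge1$ and $g\ge2$, let $\mathcal D_b$ be the set of integers that are not divisible by $p$ and have the form
\begin{equation}\label{eq:digits}
d=d_1+d_2g+\dots+d_bg^{b-1},
\end{equation}
with nonnegative integers $d_i$ whose sum is at most $g$. The integers $1,\dots,g$ have this form, and so do the pairs $g^i,g^i+1$ for $1\le i<b$. Hence, in every characteristic,
\begin{equation}\label{eq:k}
|\mathcal D_b|\ge\max(g/2,\,b).
\end{equation}
If $p>g^b$, then $|\mathcal D_b|=\binom{b+g}{g}-b$. Indeed, only $d=0$ is then excluded, and only $g,g^2,\dots,g^{b-1}$ are represented twice.

\begin{thm}\label{thm:main}
Fix $n,f,g\ge2$ with $(n-1)(f-1)\ge4$. Put $r=\lceil4/(n-1)\rceil$, $b=\lfloor(f-1)/r\rfloor$, and $k=|\mathcal D_b|$. As $|\KK|\to\infty$, uniformly over the fields $\GF_q\supseteq\KK$,
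\begin{multline*}
1-\frac1n-o(1)\le\CPPC(n,f,g,\KK,q)\\
\le\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac{n^{r+1-f}}{(n-1)k+n}\Bigr)^{-1}+o(1).
\end{multline*}
\end{thm}
\begin{IEEEproof}
The lower bound was shown in Section~\ref{sec:scheme}. For the upper bound, consider schemes with $\epsilon\to0$. The hypothesis gives $b\ge1$. Since $k$ takes finitely many values as $p$ varies, we may assume it is constant.

Name $1+rb$ of the variables $z$ and $x_{a,i}$, for $a\in[r]$ and $i\in[b]$. Consider the candidates
\[
x_{a,i}-x_{a,i-1}^g\qquad(a\in[r],\ 2\le i\le b),
\]
together with each unnamed variable. There are $t=f-r-1$ of them, and we call their evaluations $\vec F_1,\dots,\vec F_t$. Let $\vec Z$ and $\vec X$ be the evaluations of $z$ and of $(x_{1,1},\dots,x_{r,1})$. The map from the messages to $(\vec F_1,\dots,\vec F_t,\vec Z,\vec X)$ is a bijection, so these vectors are independent and uniform.

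We first remove $\vec F_1,\dots,\vec F_t$ by the recursion of \cite{SJPIR,CWJ}. Put $\Delta_i=\sum_j\HH(A_j\mid Q_j,\vec F_{[i]})$. By privacy, $\Delta_i$ does not depend on the requested function. When $\vec F_{i+1}$ is requested,
\begin{align*}
\Delta_i&\ge\HH(\vec A\mid R,\vec F_{[i]})\\
&\ge(1-\epsilon)\lambda+\HH(\vec A\mid R,\vec F_{[i+1]})\\
&\ge(1-\epsilon)\lambda+\Delta_{i+1}/n.
\end{align*}
Therefore,
\begin{equation}\label{eq:chain}
\Delta\ge\Delta_0\ge\frac n{n-1}(1-n^{-t})\lambda+n^{-t}\Delta_t-o(\lambda).
\end{equation}

For each $d\in\mathcal D_b$, choose a representation \eqref{eq:digits} and put
\[
P_d=\sum_{a=1}^r\prod_{i=1}^bx_{a,i}^{d_i}.
\]
All polynomials $z+\sum_d\theta_dP_d$ with $\theta_d\in\KK$ are candidates.

Fix the values of $\vec F_1,\dots,\vec F_t$. At each position $l$, the variable $x_{a,i}$ becomes a monic polynomial of degree $g^{i-1}$ in $x_{a,1}$. The $a$-th summand of $P_d$ then becomes a monic polynomial of degree $d$ in $x_{a,1}$. In this way $(P_d)_{d\in\mathcal D_b}$ defines a map $u_l:\GF_q^r\to\GF_q^k$. A nontrivial $\GF_q$-linear combination of its coordinates is a sum of $r$ polynomials in separate variables, each of degree in $\mathcal D_b$. By F4, $u_l$ is $(g^{br},r/2)$-biased.

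We are now in the setting of Section~\ref{sec:converse}, with $\kappa=r/2\ge2/(n-1)$. Fixing $\vec F_{[t]}$ does not affect privacy. By Markov's inequality, the recovery condition of that section holds with error at most $\sqrt\epsilon\,\lambda$, except for a fraction $\sqrt\epsilon$ of the values of $\vec F_{[t]}$. Theorem~\ref{thm:converse} gives $\Delta_t\ge(1+1/\nu-o(1))\lambda$. With \eqref{eq:value} and \eqref{eq:chain}, we obtain
\[
\frac\Delta\lambda\ge\frac n{n-1}\Bigl(1-\frac{n^{-t}}{(n-1)k+n}\Bigr)-o(1).
\]
The rate is at most $\lambda/\Delta$, which proves the theorem.
\end{IEEEproof}

\begin{cor}\label{cor:limit}
Let $n\ge2$ and $(n-1)(f-1)\ge4$. As $q\to\infty$, every limit point of $\CPPC(n,f,g,\GF_q,q)$ lies in
\[
\Bigl[1-\frac1n,\ 1-\frac1n+\frac2{n(g+2)}\Bigr].
\]
If also $g\to\infty$, however slowly, and $\log g=o(\log q)$, then the capacity converges to $1-1/n$ and the scheme of Section~\ref{sec:scheme} is asymptotically capacity-achieving.
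\end{cor}
\begin{IEEEproof}
Since $f\ge r+1$, the upper bound of Theorem~\ref{thm:main} is at most $1-1/n+1/(n(k+1))+o(1)$. Now use \eqref{eq:k}. For the second claim, a lower bound on the download for one degree remains valid for all larger degrees.
\end{IEEEproof}

\begin{cor}\label{cor:strict}
Let $n,f,g\ge2$. We have
\[
\limsup_{q\to\infty}\CPPC(n,f,g,\GF_q,q)<\CPIR(n,f)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is large enough in terms of $n$;
\item[(b)] $(n,f)\notin\{(2,2),(2,3)\}$ and $g$ is large enough in terms of $n$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives the strict inequality when $(n-1)k+n>n^{r+1}$. By \eqref{eq:k}, this covers (a). It also covers (b), except for $(n,f)=(3,2)$, $(4,2)$, and $(2,4)$.

For these three pairs, use the construction in the proof of Theorem~\ref{thm:main} with $r=f-1$ and $b=1$. Then $t=0$, and Theorem~\ref{thm:converse} applies with $\kappa=(f-1)/2$. As $g\to\infty$, the value $1+\beta$ tends to $11/8$, $21/16$, and $31/16$, respectively. The corresponding values of $1/\CPIR(n,f)$ are $4/3$, $5/4$, and $15/8$.
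\end{IEEEproof}

For example, take $n=5$ and $p\to\infty$. With $f=2$ and $g=9$, the large-field capacity lies between $0.8$ and $0.82$, whereas $\CPIR(5,2)=5/6$. For quadratics, $f=4$ gives $k=7$ and $(n-1)k+n=33>25$, so four messages already suffice for a gap.

Finally, we keep the candidate set fixed while the field grows.

\begin{cor}\label{cor:fixed}
Let $g>n\ge5$, and let $p$ be a prime that is large enough in terms of $n$ and $g$. Consider the $p^g$ candidates
\[
x_1+\theta_1x_2+\theta_2x_2^2+\dots+\theta_gx_2^g,\qquad\theta\in\GF_p^g,
\]
as $q\to\infty$ through powers of $p$. All their joint entropies converge to those of $p^g$ pairwise independent linear functions of two messages. Nevertheless, the upper limit of their capacity is strictly less than $\CPIR(n,2)$.
\end{cor}
\begin{IEEEproof}
Each candidate has entropy $1$. The values of two distinct candidates leave at most $g$ possibilities for $(x_1,x_2)$. Thus any two or more have joint entropy in $[2-\log_qg,\,2]$.

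For $p>g$, the map $x\mapsto(x,\dots,x^g)$ is $(g,1/2)$-biased by F4. Apply Theorem~\ref{thm:converse} with $\KK=\GF_p$, $r=1$, and $k=g$. The capacity is at most
\[
1-\frac g{n(g+1)}+o(1)
\]
as $p\to\infty$, uniformly in $q$. For $g>n$, the main term is less than $n/(n+1)=\CPIR(n,2)$.
\end{IEEEproof}

The linear functions in Corollary~\ref{cor:fixed} have capacity $\CPIR(n,2)$ \cite{SJPC}. The monomials $x_1x_2^a$, $0\le a<p^g$, have the same limiting entropies, and their capacity tends to $\CPIR(n,2)$ by \cite[Thm.~2]{YLR}. For the polynomials, the converse of \cite{CWJ,OLRKnon} tends to this value under every ordering of the candidates. Hence no scheme meets that converse in general.

\section{Conclusion}
For $(n-1)(f-1)\ge4$, we determined the large-field PPC capacity of replicated databases up to $O(1/g)$, and exactly in the limit of large degree. The limit is $1-1/n$. The agreement between monomials and linear functions found in \cite{YLR} therefore does not extend to polynomials, and it cannot be explained by joint entropies alone.

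Three questions remain open here. For fixed $g$, we do not know whether the rate $\CPIR(n,M)$ obtained by linearization is optimal in this range of $(n,f)$. We have not determined the large-degree limit for $(n,f)=(2,2)$, $(2,3)$, $(2,4)$, $(3,2)$, and $(4,2)$. Lastly, Lemma~\ref{lem:kakeya} needs coefficients that range over a whole subfield, so our converse does not cover a fixed set of integer polynomials over growing prime fields.

\end{document}
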